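\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathop{}\mathopen{}\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
\huge Counting the model calls needed by entropic variable projection
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Entropic variable projection explains a black-box model by reweighting a test set so that $k$ chosen variables have prescribed means. It uses the output of the model at all $n$ test points. We study how many of these calls are needed, for the worst test set, to obtain the stressed mean of a $[0,1]$-valued output with small error $\eps$, simultaneously at all targets of Tukey depth at least $\alpha\le 1/10$. For one variable, these targets form the quantile range used in practice. The inputs are known, and the calls may be adaptive and random. The answer is of order $\eps^{-2}\log(1/\alpha)\log\log(1/\alpha)$ for one variable, and of order $\eps^{-2}\alpha^{-1}$, up to powers of $\log(1/\alpha)$, for two. For every fixed $k\ge3$ it is exponential in $1/\eps$: when $\alpha=0.05$ and $\eps$ is small enough, it lies between $e^{0.72/\eps}$ and $e^{0.77/\eps}$. We also show that, for fixed $\alpha$ and small enough $\eps$, drawing the one-variable curves of $p$ variables requires $p/\eps^2$ calls, up to factors of $\log p$. The bound for two variables rests on a maximal inequality for exponential tilts in the plane, whose constant does not depend on the distribution.
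\end{abstract}

\section{Introduction}

\subsection{The cost of an explanation}

\citet{bachoc} explain a trained model $f$ by its response to a stress on the test set. One chooses $k$ variables and a target $t$ for their mean. The test set is reweighted to have mean $t$, at the smallest cost in Kullback--Leibler information. A weighted indicator, such as the portion of positive predictions or the error rate, is then plotted against $t$. To keep the stress plausible, the target for one variable stays between its quantiles of orders $\alpha$ and $1-\alpha$, typically with $\alpha=0.05$.

A main attraction of the method is its low cost. Once the $n$ test predictions and labels are available, every plot is obtained without calling the model again. When the model is large or the labels come from experts, however, these $n$ calls are the expensive step. The weights depend on the inputs only, so they can be computed first and used to decide which individuals deserve a call.

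For a single target, $O(\eps^{-2})$ calls give accuracy $\eps$: it suffices to sample from the reweighted test set. An explanation consists of a whole curve or surface, and often of one curve per variable. We ask how far the number of calls can be reduced below $n$ when all of it is required.

\subsection{Existing work}

The projection is that of \citet{csiszar}, and was used in sensitivity analysis by \citet{lemaitre}. \citet{monteiro} keep the quantile range of \citet{bachoc} but project in Wasserstein distance. This moves the individuals and requires new calls at each stress level. Active testing \citep{sawade,kossen} selects the individuals to be labelled in order to estimate a single risk.

To estimate many weighted sums at once, \citet{langberg} sample each individual in proportion to the largest weight it can receive. The sample size is governed by the sum of these largest weights, called the total sensitivity. For a family of distributions, this is the sum of \citet{shtarkov}. For tilts of one variable, it leads to sampling by inverse rank, an idea due to \citet{hesselbo}. In higher dimension the total sensitivity can grow linearly in $n$, and a usual remedy is to bound the norm of the parameter; see \citet{huggins} for logistic regression.

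The closest recent work we know of is \citet{liberty}. A stressed indicator has the form of a softmax attention output. For data in the unit ball of $\R^k$ and tilting parameters of norm at most $\rho$, they obtain representative subsets of size $O(\sqrt k\,e^{\rho+o(\rho)}/\eps)$, with a nearly matching lower bound in high dimension. Their subsets are chosen after reading all the outputs. Moreover, a quantile restriction on the target gives no bound on $\rho$.

The quantile restriction does bound the Kullback--Leibler information by $\log(1/\alpha)$. The exponential of this information is the right sample size for importance sampling when the log-weights are concentrated \citep{chatterjee}. Without concentration, sample sizes exponential in $1/\eps$ are known to occur for approximate rejection sampling \citep{block}. These results concern samples from a given proposal. They give no lower bound for a procedure that knows the weights and chooses its calls.

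\subsection{Our results}

We extend the quantile range to several variables by requiring it of each of their linear combinations. This gives the region of depth at least $\alpha$ in the sense of \citet{tukey}. Let $\alpha\le1/10$ and $L=\log(1/\alpha)$. For outputs in $[0,1]$ and small $\eps$, the worst-case number of calls needed for accuracy $\eps$ on the whole region is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
stress & lower bound & upper bound\\
\hline
one variable & $c\,\eps^{-2}L\log L$ & $C\eps^{-2}L\log L$\\
two variables jointly & $c\,\eps^{-2}\alpha^{-1}L$ & $C\eps^{-2}\alpha^{-1}L^4$\\
$k\ge3$ variables jointly & $e^{(\kappa'_\alpha-o(1))/(2\eps)}$ & $e^{(\kappa_\alpha+o(1))/(2\eps)}$\\
$p$ variables, one at a time & $c_\alpha\eps^{-2}p/\log p$ & $C_\alpha\eps^{-2}p\log p$\\
\hline
\end{tabular}
\end{center}
In the third line, $k$ and $\alpha$ are fixed, $\eps\to0$, and the explicit constants $\kappa'_\alpha$ and $\kappa_\alpha$ differ by at most $3\alpha$. In the last line, $p$ is large and $\eps\le c_\alpha/\log p$.

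The transition between two and three variables is our main finding. With two variables, the total sensitivity is bounded in terms of $\alpha$ alone. With three, there are test sets in which half of the individuals can each be singled out by an admissible stress.

Section~\ref{sec:main} states the results and Section~\ref{sec:examples} builds the extremal test sets. Section~\ref{sec:conclusion} discusses what remains open. The proofs are completed in the appendix.

\section{Call complexity of entropic projections}\label{sec:main}

Throughout, $0<\alpha\le1/10$, $0<\eps\le1/40$ and $L=\log(1/\alpha)$. The letters $c,C$ denote positive absolute constants, and $c_\alpha,C_\alpha$ depend on $\alpha$ only. Their values may change from line to line.

\subsection{Admissible stresses and calls}

Let $X_1,\dots,X_n\in\R^p$ be the test inputs, and let $x_i=\Phi(X_i)\in\R^k$ collect the stressed variables. We assume that the convex hull of the $x_i$ has non-empty interior. Write $Q=\frac1n\sum_i\delta_{x_i}$ and, for $\xi\in\R^k$,
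\[
\Lambda(\xi)=\log\E_Q\, e^{\langle\xi,x\rangle},\qquad \ell_\xi(x)=\langle\xi,x\rangle-\Lambda(\xi).
\]
The distribution $e^{\ell_\xi}Q$ has mean $\nabla\Lambda(\xi)$, which is interior to the hull. Conversely, every interior point $t$ equals $\nabla\Lambda(\xi(t))$ for a unique $\xi(t)$. The entropic projection $Q_t$ gives individual $i$ the mass $\lambda_i^{(t)}/n$, where $\lambda_i^{(t)}=\exp\ell_{\xi(t)}(x_i)$ \citep[Theorem 2.1]{bachoc}. Note that
\begin{equation}\label{eq:KL}
\ell_{\xi(t)}(t)=\E_Q\big[\ell_{\xi(t)}e^{\ell_{\xi(t)}}\big]\ge0,
\end{equation}
since this is the Kullback--Leibler information of the projection.

The depth region
\[
D_\alpha=\{t\in\R^k:\ Q(\langle\theta,x\rangle\ge\langle\theta,t\rangle)\ge\alpha\text{ for all }\theta\in\R^k\}
\]
is an intersection of closed half-spaces, and is compact and convex. Let $T_\alpha$ be the set of its points that are interior to the hull. For $t\in T_\alpha$ we call $t$, $\xi(t)$ and $Q_t$ \emph{admissible}. When $k=1$, $D_\alpha$ is the range of \citet[Section 3.3]{bachoc}, up to the rounding of one rank. We disregard the trivial case where $T_\alpha$ is empty.

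Each individual carries an unknown number $g_i\in[0,1]$, and the explanation is the function
\[
G(t)=\frac1n\sum_{i=1}^n\lambda_i^{(t)}g_i,\qquad t\in T_\alpha .
\]
For a binary classifier, $g_i=f(X_i)$ gives the portion of predicted ones. With labels $Y_i$, the choice $g_i=\mathbf 1_{\{f(X_i)\ne Y_i\}}$ gives the error rate.

A \emph{call} reveals one $g_i$. A procedure knows the inputs, makes calls adaptively and at random, and returns a function $\hat G$. It has \emph{accuracy $\eps$} if, for every $g\in[0,1]^n$,
\[
\mathbb P\Big(\sup_{t\in T_\alpha}|\hat G(t)-G(t)|\le\eps\Big)\ge\frac23 .
\]
Let $q_k(\alpha,\eps)$ be the least $q$ such that, for every $n$ and all $x_1,\dots,x_n\in\R^k$, some procedure has accuracy $\eps$ and makes at most $q$ calls. Only calls are counted, and not the computations on the inputs.

\begin{remark}
Our lower bounds use only $g\in\{0,1\}^n$. If one further input variable identifies the individuals, each such $g$ comes from a classifier that vanishes outside the test set. The lower bounds therefore also apply to procedures that may call the model at new points.
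\end{remark}

\subsection{The largest weights}

The total sensitivity of the admissible stresses is
\[
S_\alpha=\frac1n\sum_{i=1}^n\sup_{t\in T_\alpha}\lambda_i^{(t)} .
\]

\begin{theorem}\label{th:S}
For every test set, $S_\alpha\le2L+2$ if $k=1$, and $S_\alpha\le CL^3/\alpha$ if $k=2$. If $k=3$ and $n$ is large enough in terms of $\alpha$, there is a test set of size $n$ with $S_\alpha\ge c_\alpha n/\log n$.
\end{theorem}

For one variable and $\alpha=0.05$, this gives $S_\alpha<8$. The difficult case is $k=2$. Individuals inside $D_\alpha$ have weights at most $1/\alpha$, but no bound in terms of $\alpha$ holds for the weights of the others. The next inequality controls them by using the fact that a large weight on one side of the target must be balanced on the other side. Let
\[
\psi(u)=(1-u)e^u\ \text{ for }u\le0,\qquad\psi(u)=1\ \text{ for }u\ge0 .
\]

\begin{proposition}[a maximal inequality in the plane]\label{pr:max}
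Let $\mu$ be a finitely supported probability measure on $\R^2$. Let $F$ be a non-empty finite subset of a closed sector with apex $0$ and angle less than $\pi$. Assume that
\begin{equation}\label{eq:balance}
\int\langle\xi,x\rangle e^{\langle\xi,x\rangle}\dd\mu(x)\le0\qquad\text{for all }\xi\in F .
\end{equation}
Then $h(x)=\max_{\xi\in F}\langle\xi,x\rangle$ satisfies $\int e^{h}\dd\mu\le C\int\psi(h)\dd\mu\le C$.
\end{proposition}

In any dimension, one can still bound the mass that a single projection puts on large weights. Let $W$ be the inverse of $w\mapsto we^w$ on $(0,\infty)$, and set
\[
\kappa_\alpha=W\Big(\frac{1-\alpha}{e\alpha}\Big),\qquad
\kappa'_\alpha=W\Big(\frac{1-3\alpha}{e\alpha}\Big).
\]
Since $W(u)+\log W(u)=\log u$, we have $0<\kappa_\alpha-\kappa'_\alpha\le\log\frac{1-\alpha}{1-3\alpha}\le3\alpha$. For $\alpha=0.05$, the values are $\kappa'_\alpha\approx1.46$ and $\kappa_\alpha\approx1.52$.

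\begin{proposition}\label{pr:tail}
For every $k$, every admissible $\xi$ and every $M>L$,
\[
\E_Q\big[e^{\ell_\xi}\mathbf 1_{\{\ell_\xi>M\}}\big]\le\frac{\kappa_\alpha}{M-L}.
\]
\end{proposition}

\subsection{Stressing one, two or more variables}

\begin{theorem}[one or two variables]\label{th:low}
We have
\[
c\,\frac{L\log L}{\eps^2}\le q_1(\alpha,\eps)\le C\,\frac{L\log L}{\eps^2},
\qquad
c\,\frac{L}{\alpha\eps^2}\le q_2(\alpha,\eps)\le C\,\frac{L^4}{\alpha\eps^2}.
\]
\end{theorem}

\begin{theorem}[three or more variables]\label{th:high}
For fixed $k\ge3$ and $\alpha$,
\[
\kappa'_\alpha\le\liminf_{\eps\to0}2\eps\log q_k(\alpha,\eps)\le\limsup_{\eps\to0}2\eps\log q_k(\alpha,\eps)\le\kappa_\alpha .
\]
Moreover, if $n$ is large enough in terms of $\alpha$, there is a test set of size $n$ with $k=3$ on which accuracy $c_\alpha/\log n$ requires at least $\lfloor n/2\rfloor$ calls.
\end{theorem}

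Thus, for fixed $\alpha$, accuracy $c_\alpha/\log n$ costs $O(\log^2n)$ calls with two variables. With three variables, no procedure can improve on the $n$ calls of \citet{bachoc} by more than a factor of about two in the worst case.

\subsection{Application: one curve for each variable}

The most common use of the method is to stress the $p$ input variables one at a time. Define $q^{\mathrm{all}}_p(\alpha,\eps)$ like $q_1(\alpha,\eps)$, except that the $p$ curves must all be within $\eps$, simultaneously, with probability at least $2/3$. All curves involve the same numbers $g_i$, so one could hope that a common sample of size $C_\alpha\eps^{-2}\log p$ suffices. This is not the case.

\begin{theorem}\label{th:all}
Fix $\alpha$.
\begin{enumerate}
\item[(a)] If $p$ is large enough in terms of $\alpha$ and $\eps\le c_\alpha/\log p$, then
\[
c_\alpha\frac{p}{\eps^2\log p}\le q_p^{\mathrm{all}}(\alpha,\eps)\le C_\alpha\frac{p\log p}{\eps^2}.
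\]
\item[(b)] If $\eps\to0$ and $\eps\log p\to r\in(0,\infty)$, then $\eps\log q_p^{\mathrm{all}}(\alpha,\eps)\to\min(r,\kappa_\alpha/2)$.
\end{enumerate}
The lower bounds hold even if the only target requested for each variable is its upper quantile $\max D_\alpha$.
\end{theorem}

\begin{remark}
All the upper bounds are attained by non-adaptive sampling. The passage from total sensitivity to a sample size is standard \citep{langberg,li}, and so is the inverse-rank bound for $k=1$. The main new ingredients are Proposition~\ref{pr:max}, the cases $k=2$ and $k=3$ of Theorem~\ref{th:S}, and the identification of the exponent $\kappa_\alpha$.
\end{remark}

\section{Extremal test sets}\label{sec:examples}

\subsection{From separated groups to lower bounds}

A \emph{group} is a non-empty set of individuals that share the same values of all stressed variables. A test set \emph{separates $N$ groups with margin $m>0$} if there are disjoint groups $B_1,\dots,B_N$ and admissible projections $Q^{1},\dots,Q^{N}$ such that
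\begin{equation}\label{eq:margin}
Q^j(B_j)-\sum_{l\ne j}Q^j(B_l)\ge m,\qquad j=1,\dots,N .
\end{equation}
In the setting of Theorem~\ref{th:all}, these projections may stress different variables.

\begin{proposition}\label{pr:lower}
Suppose that a test set separates $N$ groups with margin $m$, and that accuracy $\eps$ is required at the $N$ corresponding targets.
\begin{enumerate}
\item[(a)] If $m>2\eps$, at least $N$ calls are needed.
\item[(b)] If $m\ge16\eps$ and all individuals are repeated the same sufficiently large number of times, at least $c\,m^2\eps^{-2}N\log(2N)$ calls are needed.
\end{enumerate}
\end{proposition}

The factor $N\log(2N)$ is the familiar cost of recovering $N$ bits from noisy queries; see \citet{feige} for bounds of this type.

Below we describe test sets by their distributions, which have rational masses. We repeatedly use the following fact: a convex combination of atoms that each have mass at least $\alpha$ belongs to $D_\alpha$. Indeed, every closed half-space that contains it contains one of these atoms.

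\subsection{One and two variables}\label{ss:low}

For $k=1$, let $N=\lfloor\log_4(1/\alpha)\rfloor$ and $R>1$. Put a group $B_l$ of mass $3\cdot4^{-l}$ at $-R^{-l}$ for $l=1,\dots,N$, and the remaining mass $4^{-N}\ge\alpha$ at $0$. Both extreme atoms have mass at least $\alpha$, so every $\xi$ is admissible. Take $\xi_j=R^{j-1/2}$. As $R\to\infty$, the factor $e^{\xi_jx}$ tends to $0$ on $B_1,\dots,B_{j-1}$ and to $1$ elsewhere. Hence $Q^j(B_j)\to3/4$, and \eqref{eq:margin} holds with $m=2/5$ for large $R$.

For $k=2$, put $N=\lfloor1/\alpha\rfloor$ groups of equal mass at the vertices of a regular polygon centred at $0$. Again every $\xi$ is admissible. Taking for $\xi_j$ a large multiple of the $j$th vertex gives \eqref{eq:margin} with $m=2/5$. With $n$ vertices, the same example shows that two variables would require $n$ calls if the targets were unrestricted.

\subsection{Amplifying a rare group}\label{ss:rare}

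The remaining examples rely on one computation. Given positive numbers $\pi_0,\pi_1,\delta$ and an integer $N$, define $w$, $\gamma$ and $U>0$ by
\begin{equation}\label{eq:par}
w=W\Big(\frac{\pi_0}{e\pi_1}\Big),\qquad\gamma=1+w,\qquad Ue^{\gamma U}=\frac{\pi_0N}{\delta}.
\end{equation}
Place the masses $\pi_0,\pi_1,\delta/N$ at the points $0,1,U$. Multiplication by $e^{\gamma x}$ turns them into
\begin{equation}\label{eq:three}
\pi_0,\qquad\pi_0/w,\qquad\pi_0/U .
\end{equation}
After normalization, the mean and the mass at $U$ are respectively
\begin{equation}\label{eq:gadget}
u_*=\frac{1+1/w}{1+1/w+1/U}\in(0,1),\qquad m_*=\frac{w}{\gamma U+w}.
\end{equation}
Suppose that $N\to\infty$, that $\pi_0$ and $\pi_1$ have positive limits, and that $\log\delta=o(\log N)$. Then $\gamma U\sim\log N$, so
\begin{equation}\label{eq:mstar}
m_*\sim\frac{w}{\log N}.
\end{equation}
A group of mass $\delta/N$ has thus been raised to a mass of order $1/\log N$, while the mean remains between $0$ and $1$.

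\subsection{Many variables, stressed one at a time}\label{ss:all}

Let $N$ be large, $\pi_1=\lceil\alpha N\rceil/N$, $\delta=\lceil\log N\rceil^{-2}$ and $\pi_0=1-\pi_1-\delta$. Then $w\to\kappa_\alpha$. In $\R^N$, with canonical basis $(e_l)$, put mass $\pi_0$ at $0$, mass $\pi_1$ at $(1,\dots,1)$, and a group $B_l$ of mass $\delta/N$ at each point $Ue_l$.

Tilt the $j$th variable with parameter $\gamma$. The unnormalized masses are those of \eqref{eq:three}, with an additional mass at most $\delta=o(1/U)$ at the value $0$, which comes from the other groups. The stressed mean lies in $(0,1)$, so it is admissible. By \eqref{eq:mstar}, the test set separates $N$ groups with margin
\begin{equation}\label{eq:mall}
m=\frac{\kappa_\alpha+o(1)}{\log N}.
\end{equation}

Each variable has $\max D_\alpha=1<U$. Raising the target to $1$ increases the tilting parameter. This increases the weight at the largest value $U$ and decreases the weight at the smallest value $0$. The margin \eqref{eq:mall} is therefore also achieved at the upper quantiles.

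\subsection{Three variables, stressed jointly}\label{ss:three}

We now achieve nearly the same margin with three variables. The first amplifies all the rare groups. The second removes those before $B_j$, and the third removes those after $B_j$.

Choose rational numbers $\pi_1\ge\alpha$ and $\delta>0$ with $\pi_0=1-3\pi_1-\delta>\alpha$, and use \eqref{eq:par}. In $\R^3$, put mass $\pi_0$ at $0$ and mass $\pi_1$ at each of $e_1,e_2,e_3$. For $l=1,\dots,N$, put a group $B_l$ of mass $\delta/N$ at
\[
b_l=\big(U,\ R^{-l},\ R^{\,l-N-1}\big).
\]
For $j=1,\dots,N$, let $\xi_j=(\gamma,\,-R^{\,j-1/2},\,-R^{\,N+1/2-j})$. Then
\[
\langle\xi_j,b_l\rangle=\gamma U-R^{\,j-l-1/2}-R^{\,l-j-1/2}.
\]
Fix $N$ and let $R\to\infty$. This quantity tends to $\gamma U$ if $l=j$, and to $-\infty$ otherwise. Also, $\langle\xi_j,e_2\rangle$ and $\langle\xi_j,e_3\rangle$ tend to $-\infty$. In the limit, the tilted distribution charges only $0$, $e_1$ and $B_j$, in the proportions \eqref{eq:three}.

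The mean $t_j=\nabla\Lambda(\xi_j)$ has non-negative coordinates and tends to $(u_*,0,0)$, where $u_*<1$. For large $R$, it therefore lies in the simplex with vertices $0,e_1,e_2,e_3$, and is admissible. The left side of \eqref{eq:margin} tends to $m_*$. Choosing $R$ large in terms of $N$, we obtain, under the conditions of \eqref{eq:mstar}, a test set that separates $N$ groups with margin
\begin{equation}\label{eq:mthree}
m=\frac{w+o(1)}{\log N},\qquad w=W\Big(\frac{1-3\pi_1-\delta}{e\pi_1}\Big).
\end{equation}

For $k>3$, embed this example in $\R^k$. Move a small part of the mass at $0$, in equal shares, to $\pm e_4,\dots,\pm e_k$, leaving at least $\alpha$ at $0$. The hull now has non-empty interior. The parameter $(\xi_j,0)$ gives the groups the same masses as before, and its mean $(t_j,0)$ lies in the same simplex. Thus \eqref{eq:mthree} holds for every $k\ge3$.

\section{Conclusion}\label{sec:conclusion}

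For bounded outputs and targets of depth at least $\alpha$, the number of calls made by entropic variable projection can always be bounded independently of $n$. For fixed $\alpha$, it is of order $\eps^{-2}$ for a curve or a surface, and exponential in $1/\eps$ from three jointly stressed variables on.

These are worst-case statements. The three-variable example has coordinates spread over $N$ different scales, and its lower bound concerns the whole depth region rather than a fixed grid. The example behind Theorem~\ref{th:all} has neither feature. Each variable takes only the values $0$, $1$ and $U=O(\log p)$, and one target per variable suffices.

Two gaps remain. For two variables, our bounds differ by a factor of order $\log^3(1/\alpha)$. For three or more, we have not located the exponent within the interval $[\kappa'_\alpha,\kappa_\alpha]$.

\appendix

\section{Proofs}

The pseudo-dimension of a class of real functions $\varphi$ is the VC dimension of the sets $\{(i,u):\varphi(i)>u\}$. We use two standard facts. A subset of a $d$-dimensional vector space of functions has pseudo-dimension at most $d$. The pseudo-dimension does not increase when each value $\varphi(i)$ is transformed by a non-decreasing map, which may depend on $i$ but not on $\varphi$. The upper bounds rely on the following result of \citet{li}.

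\begin{theorem}\label{th:LLS}
Consider a class of $[0,1]$-valued functions on a finite probability space, with pseudo-dimension at most $d\ge1$. Let $a,\nu,\delta\in(0,1/2]$. Let $\hat\E$ denote the average over $q$ independent draws, where
\[
q\ge\frac{C}{a^2\nu}\Big(d\log\frac1\nu+\log\frac1\delta\Big).
\]
With probability at least $1-\delta$, every $\varphi$ in the class satisfies $|\hat\E\varphi-\E\varphi|\le a(\hat\E\varphi+\E\varphi+\nu)$.
\end{theorem}

\begin{lemma}\label{le:sample}
Let $s_1,\dots,s_n>0$ have average $S\ge1$. Consider a known family of vectors $v$, of pseudo-dimension at most $d\ge1$, such that $0\le v_i\le s_i$ and $\frac1n\sum_iv_i\le1$. For $\eta,\delta\in(0,1/2]$, all the sums $\frac1n\sum_iv_ig_i$ can be estimated within $\eta$, simultaneously with probability at least $1-\delta$, using at most
\[
CS\eta^{-2}\big(d\log(2S)+\log(1/\delta)\big)
\]
calls.
\end{lemma}

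\begin{proof}
Draw indices independently with probabilities $s_i/(nS)$, and let $\varphi_v(i)=v_ig_i/s_i\in[0,1]$. These functions have pseudo-dimension at most $d$, and $S\,\E\varphi_v=\frac1n\sum_iv_ig_i\le1$. Use the estimate $S\,\hat\E\varphi_v$, and apply Theorem~\ref{th:LLS} with $a=\eta/4$ and $\nu=1/(2S)$. The error $\Delta$ satisfies $\Delta\le\frac\eta4(\Delta+5/2)$, hence $\Delta\le\eta$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pr:max}]
We construct a measure $\nu$ on $F$ and integrate \eqref{eq:balance} against it.

The origin is a vertex of the convex hull of $F\cup\{0\}$. List the other vertices in angular order as $\eta_1,\dots,\eta_r$. They belong to $F$ and lie on distinct rays. For $i<j<l$,
\begin{equation}\label{eq:vertices}
\eta_j=a\eta_i+b\eta_l\qquad\text{with }a,b>0\text{ and }a+b>1,
\end{equation}
because $\eta_j$ is a vertex. Consequently, for any linear form $\varphi$ and any $s>0$, the set $\{j:\varphi(\eta_j)\ge s\}$ is an interval of integers.

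\emph{Construction of $\nu$.} To each atom $x$ of $\mu$ with $h(x)\ge2$, associate the \emph{cap} $I_x$ and the \emph{demand} $d_x$ defined by
\[
I_x=\{j:\langle\eta_j,x\rangle\ge h(x)-1\},\qquad d_x=1/h(x)\le1/2 .
\]
The cap is an interval, and it contains an index at which the maximum $h(x)$ is attained. For an interval $I$, let $\tau(I)$ be the largest total demand of a family of atoms whose caps are pairwise disjoint and contained in $I$. Give $\eta_j$ the mass
\[
\nu_j=\tau([1,j])-\tau([1,j-1])\ge0,
\]
and write $\nu(I)=\sum_{j\in I}\nu_j$. In a disjoint family, at most one cap contains both $i-1$ and $i$. Hence
\[
0\le\tau([1,j])-\tau([1,i-1])-\tau([i,j])\le1/2 .
\]
This says that $\tau(I)\le\nu(I)\le\tau(I)+1/2$ for every interval $I$. In particular,
\begin{equation}\label{eq:cap}
\nu(I_x)\ge1/h(x).
\end{equation}

\emph{Strips have bounded mass.} We claim that, for every linear form $\varphi$ and every $s>0$,
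\begin{equation}\label{eq:strip}
\nu(\{\xi:s\le\varphi(\xi)<2s\})\le6 .
\end{equation}
The corresponding indices form a difference of two nested intervals, and hence a union of at most two intervals. Let $I$ be one of them. Take disjoint caps $I_{x_1},\dots,I_{x_m}\subset I$, listed from left to right. In the $i$th cap, choose a vertex $\zeta_i$ with $\langle\zeta_i,x_i\rangle=h(x_i)$.

For $1<i<m$, write $\zeta_i=a\zeta_{i-1}+b\zeta_{i+1}$ as in \eqref{eq:vertices}. The two neighbours lie outside the $i$th cap, so $h(x_i)\le(a+b)(h(x_i)-1)$. It follows that $a+b\ge(1-d_{x_i})^{-1}\ge e^{d_{x_i}}$. Therefore $u_i=\log\varphi(\zeta_i)$ satisfies
\[
d_{x_i}\le u_i-\min(u_{i-1},u_{i+1}),\qquad1<i<m .
\]
In particular, $u_i\le u_{i-1}$ forces $u_{i+1}<u_i$, so the sequence is unimodal. It lies in an interval of length $\log2$, so its total variation is at most $2\log2$. The last display bounds each interior demand by one step of the sequence, and a step is used only by its higher end. Adding the first and last demands gives $\tau(I)\le1+2\log2$. Thus $\nu(I)\le3$, which proves \eqref{eq:strip}.

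\emph{Integration.} Let
\[
A_\pm(x)=\int\max(\pm\langle\xi,x\rangle,0)\,e^{\langle\xi,x\rangle}\dd\nu(\xi).
\]
By \eqref{eq:balance}, $\int A_+\dd\mu\le\int A_-\dd\mu$. For an atom with $h(x)\ge2$, inequality \eqref{eq:cap} gives
\[
A_+(x)\ge\frac{h(x)-1}{h(x)}\,e^{h(x)-1}\ge\frac{e^{h(x)}}{2e}.
\]
Next, apply \eqref{eq:strip} to $\varphi=-\langle\cdot,x\rangle$. For every $x$, it gives $A_-(x)\le6\sum_{j\in\mathbb Z}2^{j+1}e^{-2^j}\le C$. If $s=-h(x)>1$, then $\varphi\ge s$ on $F$, and
\[
A_-(x)\le6\sum_{j\ge0}2^{j+1}se^{-2^js}\le Cse^{-s}.
\]
So $A_-\le C\psi(h)$ everywhere, and $\int_{\{h\ge2\}}e^h\dd\mu\le C\int\psi(h)\dd\mu$. On $\{h<2\}$ we have $e^h\le e^2\psi(h)$. Finally, $\psi\le1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:S}]
We use Markov's inequality in the form
\begin{equation}\label{eq:markov}
Q(\ell_\xi\ge z)\le e^{-z},\qquad\xi\in\R^k,\ z\in\R .
\end{equation}

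\emph{The case $k=1$.} Let $t_+=\max D_\alpha$, and consider the admissible $\xi\ge0$, which form an interval. For an atom $v<t_+$, \eqref{eq:markov} gives $e^{\ell_\xi(v)}\le1/Q(x\ge v)$. These atoms contribute at most
\[
\sum_{v<t_+}\frac{Q(\{v\})}{Q(x\ge v)}\le\sum_{v<t_+}\log\frac{Q(x\ge v)}{Q(x>v)}=\log\frac1{Q(x\ge t_+)}\le L .
\]
For $v\ge t_+$, we have $\partial_\xi\ell_\xi(v)=v-\Lambda'(\xi)\ge0$ on the interval. The suprema at these atoms are thus approached along a common sequence of parameters, and contribute at most $1$. The parameters $\xi\le0$ are treated symmetrically.

\emph{The case $k=2$, step 1: sectors.} This step is akin to the simplification of levels in line arrangements \citep{matousek}. Let $\sigma(\xi)=\max_{t\in D_\alpha}\langle\xi,t\rangle$. For an atom $x$, the set
\[
K_x=\{\xi:\langle\xi,x\rangle\ge\sigma(\xi)\}
\]
is a closed convex cone. Its trace on the unit circle has at most two boundary points in the circle. Put mass $Q(\{x\})$ on each of them. Summing over $x$ gives a measure of total mass at most $2$ on the circle.

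Cut the circle wherever the cumulative mass first reaches a positive multiple of $\alpha/2$, and also at the four coordinate directions. This gives $J\le4/\alpha+4$ open arcs, each of mass at most $\alpha/2$ and of length at most $\pi/2$. Let $\Gamma_1,\dots,\Gamma_J$ be the corresponding closed sectors.

Fix $j$ and a direction $\theta$ in the $j$th open arc. By the definition of $D_\alpha$, the atoms $x$ with $\theta\in K_x$ have mass at least $\alpha$. Discard those for which $K_x$ has a boundary point in the open arc. The remaining atoms form a set $V_j$ with $Q(V_j)\ge\alpha/2$, and $\Gamma_j\subset K_x$ for all $x\in V_j$.

Let $\theta_1,\theta_2$ generate the edges of $\Gamma_j$, and define $a_j\in\R^2$ by $\langle\theta_i,a_j\rangle=\sigma(\theta_i)$ for $i=1,2$. Then
\[
\langle\xi,t\rangle\le\langle\xi,a_j\rangle\le\langle\xi,x\rangle\qquad\text{for }\xi\in\Gamma_j,\ t\in D_\alpha,\ x\in V_j,
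\]
since these inequalities are linear in $\xi$ and hold at $\theta_1$ and $\theta_2$. Let $\xi\in\Gamma_j$ be admissible, with target $t$. Using \eqref{eq:KL} and \eqref{eq:markov}, we obtain
\begin{equation}\label{eq:apex}
0\le\ell_\xi(a_j)\le\log\frac2\alpha,\qquad
\E_Q\big[\langle\xi,x-a_j\rangle e^{\langle\xi,x-a_j\rangle}\big]=e^{-\ell_\xi(a_j)}\langle\xi,t-a_j\rangle\le0 .
\end{equation}

\emph{Step 2: one sector.} Since $Q$ has finite support, it suffices to bound $\E_Q\max_{\xi\in\Xi}e^{\ell_\xi}$ for every finite set $\Xi$ of admissible parameters. For integers $0\le y\le\log(2/\alpha)$, let
\[
F_{j,y}=\{\xi\in\Xi\cap\Gamma_j:\ y\le\ell_\xi(a_j)<y+1\},\qquad M_j(x)=\max_{\xi\in\Xi\cap\Gamma_j}\ell_\xi(x),
\]
with $M_j=-\infty$ if $\Xi\cap\Gamma_j$ is empty. By \eqref{eq:apex}, the sets $F_{j,y}$ cover $\Xi$. Again by \eqref{eq:apex}, Proposition~\ref{pr:max} applies to each non-empty $F_{j,y}$, with $\mu$ the law of $x-a_j$. The corresponding function $h$ satisfies
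\[
\max_{\xi\in F_{j,y}}\ell_\xi(x)\le y+1+h(x-a_j),\qquad h(x-a_j)\le M_j(x)-y .
\]
Since $\psi'(u)=-ue^u>0$ for $u<0$, it follows that
\begin{equation}\label{eq:sector}
\E_Q\max_{\xi\in F_{j,y}}e^{\ell_\xi}\le Ce^y\,\E_Q\psi(M_j-y)=C\int_{-\infty}^y(y-z)e^z\,Q(M_j\ge z)\dd z .
\end{equation}

\emph{Step 3: summing over the sectors.} We claim that
\begin{equation}\label{eq:rays}
\sum_{j=1}^JQ(M_j\ge z)\le1+2Je^{-z},\qquad z>0 .
\end{equation}
For fixed $x$, the set $\{\xi\in\R^2:\ell_\xi(x)\ge z\}$ is convex, because $\Lambda$ is convex. If it meets more than one sector, it meets an edge of every sector that it meets. The number of sectors met is therefore at most $1$ plus twice the number of edges met.

Now fix one of the $J$ edges, say $\{r\theta:r\ge0\}$. The sets $\{x:\ell_{r\theta}(x)\ge z\}$, $r\ge0$, are empty or are half-planes with the same normal $\theta$, so they are nested. By \eqref{eq:markov}, their union has mass at most $e^{-z}$. Taking the expectation over $x$ proves \eqref{eq:rays}.

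For $z\le0$, we bound the left side of \eqref{eq:rays} by $J$. Summing \eqref{eq:sector} over $j$ and $y$ then gives
\[
\E_Q\max_{\xi\in\Xi}e^{\ell_\xi}\le C\sum_{0\le y\le\log(2/\alpha)}\big(J(y+1)+e^y+Jy^2\big)\le\frac{CL^3}{\alpha}.
\]

\emph{The case $k=3$.} Use Section~\ref{ss:three} with
\begin{equation}\label{eq:n}
N=\lfloor n/2\rfloor,\qquad\delta=N/n,\qquad\pi_1=\lceil\alpha n\rceil/n .
\end{equation}
Then $\pi_0\to1/2-3\alpha>\alpha$. We obtain a test set of size $n$ in which each group is a single individual. By \eqref{eq:mthree}, its margin is at least $c_\alpha/\log n$. Hence $S_\alpha\ge\sum_jQ^j(B_j)\ge c_\alpha n/\log n$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pr:tail}]
Write $\ell=\ell_\xi$ and $K=\ell(t)=\E_Q[\ell e^\ell]$, where $t$ is the target. Admissibility gives $Q(\ell\ge K)\ge\alpha$. Let $B=\{\ell<K\}$ and $b=\E_Q[e^\ell\mathbf 1_B]$. Then $Q(B)\le1-\alpha$ and $\alpha e^K\le1-b$. In particular, $K\le L$.

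If $b=0$, then $\ell=K$ almost surely and there is nothing to prove. Otherwise, the definition of $K$ and Jensen's inequality give
\[
\E_Q[e^\ell(\ell-K)_+]=\E_Q[e^\ell(K-\ell)\mathbf 1_B]\le b\log\frac{e^KQ(B)}{b}\le b\log\frac{(1-\alpha)(1-b)}{\alpha b}.
\]
The last expression is concave in $b\in(0,1)$. With $w=b/(1-b)$, its derivative vanishes when $\log\frac{1-\alpha}{\alpha w}=1+w$, that is, when $w=\kappa_\alpha$. Its maximum is therefore $b(1+w)=\kappa_\alpha$. The result follows, since $\ell-K\ge M-L$ on $\{\ell>M\}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pr:lower}]
Set $g=0$ outside the groups, and let $\mu_l$ be the average of $g$ on $B_l$. The vector of the $N$ indicators is $P\mu$, where $P_{jl}=Q^j(B_l)$. For any vector $v$, applying \eqref{eq:margin} at an index that maximizes $|v_j|$ gives $\|Pv\|_\infty\ge m\|v\|_\infty$. By inverting $P$, a successful procedure thus finds every $\mu_l$ within $\eta=\eps/m$.

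(a) Let $g$ be constant on each group, with independent fair bits as values. Since $\eta<1/2$, the procedure recovers all the bits with probability at least $2/3$. With fewer than $N$ calls, some group is unseen, and this probability is at most $1/2$.

(b) Repeating the individuals changes neither $P$ nor admissibility. Here $\eta\le1/16$. Draw independent fair signs $\sigma_1,\dots,\sigma_N$. Given the signs, let the $g_i$ be independent, with law Bernoulli$(1/2+2\eta\sigma_l)$ for $i\in B_l$. With enough repetitions, the inequalities $|\mu_l-1/2-2\eta\sigma_l|<\eta$ all hold with probability at least $0.99$. The procedure then recovers all the signs with probability at least $0.65$.

Suppose it makes at most $q$ calls. We may assume that it never reads the same individual twice. Let $d_l$ be the number of ones minus the number of zeros read in $B_l$, and let $\beta=\log\frac{1+4\eta}{1-4\eta}\le9\eta$. Conditionally on the transcript, including the random seed, the signs are independent with log-odds $\beta d_l$. Put $u_l=\beta|d_l|$ and $r_l=1/(1+e^{u_l})$. The conditional probability of guessing all the signs is at most $\prod_l(1-r_l)\le\exp(-\sum_lr_l)$.

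Each call in a group adds $4\eta$ to $\sum_l\sigma_ld_l$ in expectation. Conditioning on the transcript and using $u_lr_l\le1/2$, we get
\[
36\eta^2q\ge\beta\,\E\sum_l\sigma_ld_l=\E\sum_lu_l(1-2r_l)\ge\E\sum_lu_l-N .
\]
By Markov's inequality, with probability at least $3/4$ the average of the $u_l$ is at most $A=4+144\eta^2q/N$. On this event $\sum_lr_l\ge N/(1+e^A)$, because $u\mapsto1/(1+e^u)$ is convex and decreasing on $[0,\infty)$. Thus
\[
0.65\le\frac14+\exp\Big(-\frac{N}{1+e^A}\Big),
\]
which forces $e^A>N-1$. For $N\ge100$, this gives $q\ge c\eta^{-2}N\log(2N)$.

For $N<100$, consider the laws of the transcript given $\sigma_1=1$ and given $\sigma_1=-1$. Their total variation distance is at least $0.3$, since $\sigma_1$ is recovered with probability at least $0.65$. By the chain rule, their Kullback--Leibler information is at most $4\eta\beta q\le36\eta^2q$. Pinsker's inequality gives $q\ge c\eta^{-2}$, which suffices.
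\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:low}]
The log-weights are affine functions of $x_i$, so the vectors $\lambda^{(t)}$ have pseudo-dimension at most $k+1$. Apply Lemma~\ref{le:sample} with $s_i=\sup_{t\in T_\alpha}\lambda_i^{(t)}$, $\eta=\eps$ and $\delta=1/3$. Together with Theorem~\ref{th:S}, this gives both upper bounds. The lower bounds follow from Section~\ref{ss:low} and Proposition~\ref{pr:lower}(b), since $m=2/5\ge16\eps$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:high}]
For the upper bound, set
\[
M=L+\frac{\kappa_\alpha}{2\eps(1-\eps)}\le L+\kappa_\alpha+\frac{\kappa_\alpha}{2\eps},\qquad v_i^{(t)}=\min(\lambda_i^{(t)},e^M).
\]
The removed mass $\rho(t)=\frac1n\sum_i(\lambda_i^{(t)}-v_i^{(t)})$ is known without any call. By Proposition~\ref{pr:tail}, it is at most $2\eps(1-\eps)$. Its contribution to $G(t)$ lies in $[0,\rho(t)]$, so estimating this contribution by $\rho(t)/2$ costs an error of at most $\eps(1-\eps)$.

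Estimate $\frac1n\sum_iv_i^{(t)}g_i$ within $\eps^2$ by Lemma~\ref{le:sample}, with $s_i=e^M$ and $\delta=1/3$. The total error is at most $\eps$. If the truncated weights have pseudo-dimension at most $d$, the number of calls is at most
\begin{equation}\label{eq:general}
C_\alpha\,d\,\eps^{-5}e^{\kappa_\alpha/(2\eps)} .
\end{equation}
Taking $d=k+1$ proves the upper bound.

For the lower bound, fix $\pi_1$ and $\delta$ in Section~\ref{ss:three}, and let $0<w'<w$. Take $N=\lfloor e^{w'/(2\eps)}\rfloor$. For small $\eps$, \eqref{eq:mthree} gives $m>2\eps$, so $q_k(\alpha,\eps)\ge N$ by Proposition~\ref{pr:lower}(a). The lower limit in the theorem is therefore at least $w'$, and hence at least $w$. Letting $\pi_1\downarrow\alpha$ and $\delta\downarrow0$ through rational values gives $w\to\kappa'_\alpha$.

The last assertion is Proposition~\ref{pr:lower}(a) applied to the test set \eqref{eq:n}.
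\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:all}]
Apply Lemma~\ref{le:sample} to each variable separately, with $S\le2L+2$ and failure probability $1/(3p)$. For every $p\ge2$, this gives
\begin{equation}\label{eq:sep}
q_p^{\mathrm{all}}(\alpha,\eps)\le C_\alpha\eps^{-2}p\log p .
\end{equation}
The lower bound in (a) follows from \eqref{eq:mall} with $N=p$ and from Proposition~\ref{pr:lower}(b).

For (b), the truncated weights of all the variables form a union of $p$ classes, each of pseudo-dimension at most $2$. By Sauer's lemma, the pseudo-dimension $d$ of the union satisfies $2^d\le p(d+1)^2$, so $d\le C\log(2p)$. The bound \eqref{eq:general} applies with this $d$. Together with \eqref{eq:sep}, it gives
\[
\limsup\eps\log q_p^{\mathrm{all}}(\alpha,\eps)\le\min(r,\kappa_\alpha/2).
\]

Conversely, let $0<w'<\kappa_\alpha$ and $N=\min(p,\lfloor e^{w'/(2\eps)}\rfloor)$, so that $N\to\infty$. Use the test set of Section~\ref{ss:all}, duplicating a variable if $p>N$. By \eqref{eq:mall}, eventually $m>2\eps$, and Proposition~\ref{pr:lower}(a) shows that $N$ calls are needed. Letting $w'\uparrow\kappa_\alpha$ proves (b).

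As shown in Section~\ref{ss:all}, the margin is achieved at the upper quantiles, which proves the final assertion.
\end{proof}

\begin{thebibliography}{}

\bibitem[Bachoc et~al.(2018)]{bachoc}
Bachoc, F., Gamboa, F., Halford, M., Loubes, J.-M., \& Risser, L. 2018.
Explaining machine learning models using entropic variable projection.
{\em arXiv:1810.07924}.

\bibitem[Block \& Polyanskiy(2023)]{block}
Block, A., \& Polyanskiy, Y. 2023.
The sample complexity of approximate rejection sampling with applications to smoothed online learning.
{\em Conference on Learning Theory}.

\bibitem[Chatterjee \& Diaconis(2018)]{chatterjee}
Chatterjee, S., \& Diaconis, P. 2018.
The sample size required in importance sampling.
{\em The Annals of Applied Probability}, {\bf 28}(2), 1099--1135.

\bibitem[Csisz\'ar(1975)]{csiszar}
Csisz\'ar, I. 1975.
$I$-divergence geometry of probability distributions and minimization problems.
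{\em The Annals of Probability}, {\bf 3}(1), 146--158.

\bibitem[Feige et~al.(1994)]{feige}
Feige, U., Raghavan, P., Peleg, D., \& Upfal, E. 1994.
Computing with noisy information.
{\em SIAM Journal on Computing}, {\bf 23}(5), 1001--1018.

\bibitem[Hesselbo \& Stinchcombe(1995)]{hesselbo}
Hesselbo, B., \& Stinchcombe, R.~B. 1995.
Monte Carlo simulation and global optimization without parameters.
{\em Physical Review Letters}, {\bf 74}, 2151--2155.

\bibitem[Huggins et~al.(2016)]{huggins}
Huggins, J.~H., Campbell, T., \& Broderick, T. 2016.
Coresets for scalable Bayesian logistic regression.
{\em arXiv:1605.06423}.

\bibitem[Kossen et~al.(2021)]{kossen}
Kossen, J., Farquhar, S., Gal, Y., \& Rainforth, T. 2021.
Active testing: sample-efficient model evaluation.
{\em arXiv:2103.05331}.

\bibitem[Langberg \& Schulman(2010)]{langberg}
Langberg, M., \& Schulman, L.~J. 2010.
Universal $\varepsilon$-approximators for integrals.
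{\em ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Lema\^{\i}tre et~al.(2015)]{lemaitre}
Lema\^{\i}tre, P., Sergienko, E., Arnaud, A., Bousquet, N., Gamboa, F., \& Iooss, B. 2015.
Density modification-based reliability sensitivity analysis.
{\em Journal of Statistical Computation and Simulation}, {\bf 85}(6), 1200--1223.

\bibitem[Li et~al.(2001)]{li}
Li, Y., Long, P.~M., \& Srinivasan, A. 2001.
Improved bounds on the sample complexity of learning.
{\em Journal of Computer and System Sciences}, {\bf 62}(3), 516--527.

\bibitem[Liberty et~al.(2026)]{liberty}
Liberty, E., Andoni, A., \& Kleiner, E. 2026.
Nearly optimal attention coresets.
{\em arXiv:2605.05602}.

\bibitem[Matou\v{s}ek(1990)]{matousek}
Matou\v{s}ek, J. 1990.
Construction of $\varepsilon$-nets.
{\em Discrete \& Computational Geometry}, {\bf 5}, 427--448.

\bibitem[Monteiro \& Loubes(2026)]{monteiro}
Monteiro, A.~L., \& Loubes, J.-M. 2026.
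Evaluating black-box vulnerabilities with Wasserstein-constrained data perturbations.
{\em arXiv:2603.15867}.

\bibitem[Sawade et~al.(2010)]{sawade}
Sawade, C., Landwehr, N., Bickel, S., \& Scheffer, T. 2010.
Active risk estimation.
{\em International Conference on Machine Learning}.

\bibitem[Shtarkov(1987)]{shtarkov}
Shtarkov, Yu.~M. 1987.
Universal sequential coding of single messages.
{\em Problems of Information Transmission}, {\bf 23}(3).

\bibitem[Tukey(1975)]{tukey}
Tukey, J.~W. 1975.
Mathematics and the picturing of data.
{\em Proceedings of the International Congress of Mathematicians}, vol.~2, 523--531.

\end{thebibliography}
\end{document}
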